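\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\A}{\mathbf A}
\newcommand{\dn}{\partial_{\mathbf n}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Maximizers of Weighted Steklov Eigenvalues]{Maximizers of Weighted Steklov Eigenvalues:\\ Separation of the Materials and Exact Solutions on the Disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{35P15, 35R35, 49R05, 35J25}
\keywords{Steklov eigenvalues, optimal densities, thin obstacle problem, sharp eigenvalue bounds, symmetry breaking}

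\begin{abstract}
We consider the maximization of the $k$th Steklov eigenvalue over boundary densities $\alpha\le\rho\le\beta$ of given mass, and ask whether the light and the heavy material can be in contact in an optimal design. They cannot. On every smooth bounded domain in $\R^N$, for every $k$ and every multiplicity, each local maximizer is H\"older continuous with exponent $1/2$, and this exponent is sharp. In particular, no maximizer is bang--bang if the boundary is connected. On the disk we determine the maximizer for every even $k$, provided that $\beta$ is at most twice the mean density. It is unique up to rotation and consists of $k$ copies of one profile, which does not depend on $k$. In the same range, with $\alpha>0$, we find the maximal eigenvalues of every smooth planar domain up to a bounded error. Some restriction on $\beta$ is needed: for small positive $\alpha$ and large $\beta$, the maximizers on the disk lose their $k$-fold symmetry.
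\end{abstract}

\maketitle

\section{Introduction}

A classical design problem asks how two materials should be distributed in a vibrating body to make one of its frequencies extremal. Krein \cite{Krein} solved it for every frequency of a string. His optimal strings are built from identical cells, and in each cell the heavy material meets the light one at a sharp interface. Such interfaces also occur in optimal composite membranes \cite{CGIKO}. Here we examine what becomes of this picture when the mass is carried by the boundary.

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded domain with $C^\infty$ boundary and outer normal $\mathbf n$. The weighted Steklov problem
\begin{equation}\label{eq:steklov}
\begin{cases}
\Delta u=0&\text{in }\Omega,\\
\dn u=\lambda\rho u&\text{on }\partial\Omega
\end{cases}
\end{equation}
has eigenvalues $0=\lambda_0(\rho)<\lambda_1(\rho)\le\lambda_2(\rho)\le\cdots$, given by
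\begin{equation}\label{eq:minmax}
\lambda_k(\rho)=\min_{\substack{V\subset H^1(\Omega)\\ \dim V=k+1}}\ \max_{0\ne u\in V}\frac{D(u)}{\int_{\partial\Omega}\rho u^2\,dS},
\qquad D(u):=\int|\nabla u|^2\,dx.
\end{equation}
We refer to \cite{CGGS} for background. Fix a mass $\gamma$, write $\bar\rho=\gamma/|\partial\Omega|$ for the mean density, and let $0\le\alpha<\bar\rho<\beta$. For $k\ge1$ we study
\begin{equation}\label{eq:max}
\max_{\rho\in\M}\lambda_k(\rho),\qquad
\M=\Bigl\{\rho\in L^\infty(\partial\Omega):\ \alpha\le\rho\le\beta,\ \int_{\partial\Omega}\rho\,dS=\gamma\Bigr\}.
\end{equation}
A density is called bang--bang if it takes only the values $\alpha$ and $\beta$.

Without the pointwise bounds, the problem is understood on simply connected planar domains. Weinstock \cite{Weinstock} proved $\lambda_1\gamma\le2\pi$, and Hersch, Payne and Schiffer \cite{HPS} proved $\lambda_k\gamma\le2\pi k$. Girouard and Polterovich \cite{GP} showed that the latter bound is approached by degenerating sequences.

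Problem \eqref{eq:max} with $\alpha>0$ was introduced by Kao and Mohammadi \cite{KM}. They proved that maximizers exist, and that the opposite problem always has a bang--bang minimizer. They also observed that a maximizer need not be bang--bang, because constants maximize $\lambda_1$ on the disk, and they reported oscillatory numerical maximizers for $k=2,3$. Optimizers that are not bang--bang are also known for Robin coefficients \cite{MP}.

The case $\alpha=0$ is the relaxed Steklov--Neumann problem of Kao, Osting, Tan and Viator \cite{KOTV}. For the disk and $k\ge2$ they conjectured that the maximizer is unique up to rotation and has $k$ equal periods, each made of an arc where $\rho=\beta$ and an arc where $\rho$ is positive and convex; see \cite[Conjecture 1.6(2)]{KOTV} and \cite[Section 1.2]{Sun}. The closest result to ours is due to Sun \cite[Theorem 4.2]{Sun}. For the disk with $\alpha=0$, Sun showed that the lower constraint is never active and, by an identity for the circular Hilbert transform, that local maximizers belong to $C^{0,1/2}$.

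When $\alpha>0$ both constraints can be active, as we shall see. This raises a question that has no counterpart in \cite{Sun}: \emph{can the two materials touch in a maximizer, as they do in Krein's string, and if not, what replaces the interface?} Our results are the following.
1) The materials never touch. For every smooth domain, in every dimension and for every $k$, all local maximizers belong to $C^{0,1/2}(\partial\Omega)$. If $\partial\Omega$ is connected, none of them is bang--bang (Theorem~\ref{thm:reg}).
2) On the disk with $\beta\le2\bar\rho$, we solve \eqref{eq:max} for every even $k$ and every $\alpha$ (Theorem~\ref{thm:disk}). The maximizer leaves the value $\beta$ like a square root, so the exponent $1/2$ is sharp. It contains arcs of pure light material exactly when $\alpha$ exceeds a threshold. For $\alpha=0$ this proves the conjecture of \cite{KOTV} for all even $k$ and all Steklov fractions $\bar\rho/\beta\ge1/2$.
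3) For $\alpha>0$ and $\beta\le2\bar\rho$, we determine $\max_\M\lambda_k$ on every smooth planar domain up to an error bounded in $k$. Its slope is strictly larger than the one in Weyl's law (Corollary~\ref{cor:weyl}).
4) For every $k\ge2$ and $0<\alpha\le\bar\rho/k$, no maximizer on the disk has $k$-fold symmetry once $\beta$ is large (Theorem~\ref{thm:break}).

Section~\ref{sec:pre} contains the optimality condition. In Section~\ref{sec:reg} we reduce it to a scalar free boundary problem and prove the regularity theorem. Section~\ref{sec:cell} constructs the optimal cell, and Section~\ref{sec:disk} treats the disk and other planar domains. Section~\ref{sec:conc} lists what remains open. Two explicit estimates are proved in Appendix~A.

\section{Properties of maximizers and their eigenfunctions}\label{sec:pre}

This section collects standard facts and derives an optimality condition valid at multiple eigenvalues.

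The map $\lambda_k$ is weak-$^\ast$ continuous on $\M$, so \eqref{eq:max} has a solution \cite{KM,KOTV}. We use two companions of \eqref{eq:minmax}. First, if $u$ is $\rho$-orthogonal to the first $k$ eigenfunctions $u_0,\dots,u_{k-1}$, then $D(u)\ge\lambda_k\int\rho u^2$, with equality only in the eigenspace of $\lambda_k$. Second, if $D(u)\ge L\int\rho u^2$ for all harmonic $u$ satisfying $k$ linear conditions, then $\lambda_k\ge L$.

Every eigenfunction lies in $W^{1,p}(\Omega)$ for all $p<\infty$, and hence in $C(\overline\Omega)$. Indeed, by the $L^p$ theory of the Neumann problem, $\dn u\in L^s(\partial\Omega)$ implies $u\in W^{1,sN/(N-1)}(\Omega)$, and one iterates from $s=2$.

We call $\rho\in\M$ a \emph{local maximizer} if $\lambda_k(\sigma)\le\lambda_k(\rho)$ for all $\sigma\in\M$ close to $\rho$ in $L^\infty$. The convexity argument in the next lemma goes back to Nadirashvili \cite{Nad}; compare \cite[Lemma 4.1]{Sun}.

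\begin{lem}[Optimality condition]\label{lem:opt}
Let $\rho$ be a local maximizer and $\lambda=\lambda_k(\rho)$. There is a vector $U=(U_1,\dots,U_d)$ of eigenfunctions for $\lambda$ such that, almost everywhere on $\partial\Omega$,
\begin{equation}\label{eq:opt}
\rho=\beta\ \text{ on }\{|U|<1\},\qquad \rho=\alpha\ \text{ on }\{|U|>1\}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: One direction at a time.}
Let $E$ be the set of eigenfunctions for $\lambda$ with $\int\rho u^2=1$. Fix $\sigma\in\M$, and put $\rho_t=\rho+t(\sigma-\rho)$ and $\lambda^t=\lambda_k(\rho_t)$. For small $t>0$ we have $\lambda^t\le\lambda$. Normalized eigenfunctions $u^t$ for $\lambda^t$ are bounded in $H^1(\Omega)$, so along a sequence $t\to0$ they converge in $L^2(\partial\Omega)$ to some $u\in E$. Testing the equations for $u^t$ and $u$ against each other gives, for small $t$ in this sequence,
\[
t\lambda^t\int_{\partial\Omega}(\sigma-\rho)u^tu\,dS=(\lambda-\lambda^t)\int_{\partial\Omega}\rho u^tu\,dS\ge0.
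\]
Hence $\int(\sigma-\rho)u^2\ge0$.

\smallskip
\emph{Step 2: All directions at once.}
The convex hull $K$ of $\{u^2:u\in E\}$ is compact and finite dimensional. By Step~1 and the minimax theorem, there is $w=\sum_jU_j^2\in K$ with $\int(\sigma-\rho)w\ge0$ for all $\sigma\in\M$. The bathtub principle \cite[Lemma 2.6]{KM} gives $\tau\ge0$ such that $\rho=\beta$ on $\{w<\tau\}$ and $\rho=\alpha$ on $\{w>\tau\}$. If $\tau>0$, we divide $U$ by $\sqrt\tau$ and obtain \eqref{eq:opt}.

\smallskip
\emph{Step 3: The threshold is positive.}
Suppose $\tau=0$, and let $u\not\equiv0$ be a component of $U$. Then $u=0$ almost everywhere on $\{\rho>\alpha\}$, a set of positive measure. Thus $\dn u=\lambda\alpha u$, and so $u\in C^\infty(\overline\Omega)$. At a density point $x_0$ of that set, the trace of $u$ vanishes to infinite order. So does $\dn u$, and since $\Delta u=0$, all derivatives of $u$ vanish at $x_0$.

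The function $e^{\lambda\alpha\operatorname{dist}(\cdot,\partial\Omega)}u$ has zero normal derivative. Its even extension in boundary normal coordinates solves an elliptic equation with Lipschitz principal coefficients and bounded lower order coefficients. Such equations have the strong unique continuation property \cite[Theorem 17.2.6]{Hor}. Therefore $u\equiv0$, a contradiction.
\end{proof}

\section{Separation of the two materials}\label{sec:reg}

We now prove that maximizers are continuous. Whatever the number of components of $U$, the function $v=\log|U|$ satisfies $\dn v=\lambda\rho$, and \eqref{eq:opt} says that this flux depends monotonically on $v$. We first study a local version of this scalar problem.

Write $x=(x',x_N)$, $B_r^+=B_r\cap\{x_N>0\}$ and $B_r'=B_r\cap\{x_N=0\}$. Let $\A$ be a smooth, symmetric, positive definite matrix field on $\overline{B_1^+}$, with $\A(0)=I$ and $\A e_N=e_N$ on $B_1'$. Let $a<b$. We consider functions with $v\in W^{1,p}(B_1^+)$ and $f\in L^p(B_1^+)$ for all $p<\infty$, such that
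\begin{equation}\label{eq:weak}
\int_{B_1^+}\A\nabla v\cdot\nabla\varphi\,dx=\int_{B_1^+}f\varphi\,dx+\int_{B_1'}q\varphi\,dx'
\end{equation}
for all $\varphi\in H^1(B_1^+)$ vanishing near $\partial B_1$, where
\begin{equation}\label{eq:graph}
a\le q\le b,\qquad q=b\ \text{ on }\{v<0\},\qquad q=a\ \text{ on }\{v>0\}.
\end{equation}
The rescaled function $v_r(x)=v(rx)/r$ solves the same problem with data $\A(rx)$, $rf(rx)$ and $q(rx)$. For $p>N$, the term $rf(rx)$ tends to $0$ in $L^p_{\rm loc}$ as $r\to0$.

For $\A=I$ and $f=0$ this is the two-phase thin obstacle problem, and the next lemma is due to Allen, Lindgren and Petrosyan \cite{ALP}; see \cite{CF} for a related separation theorem. We need variable coefficients and an unbounded right-hand side, so we give a direct proof.

\begin{lem}\label{lem:sep}
If $v$ satisfies \eqref{eq:weak}--\eqref{eq:graph} and $v(0)=0$, then for some $r>0$ either $v\le0$ on $B_r'$ or $v\ge0$ on $B_r'$.
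\end{lem}

\begin{proof}
Fix $p>N$.

\smallskip
\emph{Step 1: Tangential derivatives are bounded.}
For a unit vector $e\perp e_N$ and small $h>0$, let $\delta_hv=(v(\cdot+he)-v)/h$ and $z=\delta_hv$. For $\varphi$ supported in $B_{3/4}$,
\[
\int\A\nabla z\cdot\nabla\varphi=\int F_h\cdot\nabla\varphi+\int_{B_1'}(\delta_hq)\varphi,\qquad
F_h=-(\delta_h\A)\nabla v(\cdot+he)-e\int_0^1f(\cdot+she)\,ds.
\]
Both $z$ and $F_h$ are bounded in $L^p(B_{3/4}^+)$ uniformly in $h$. By \eqref{eq:graph}, $z\,\delta_hq\le0$ on the flat boundary. Taking $\varphi=\eta^2(z-\kappa)_+$, with a cutoff $\eta$ and a level $\kappa\ge0$, we may therefore drop the boundary term and get
\[
\int\eta^2|\nabla(z-\kappa)_+|^2\le C\int|\nabla\eta|^2(z-\kappa)_+^2+C\int_{\{z>\kappa\}}\eta^2|F_h|^2.
\]
De Giorgi's iteration \cite[Chapter 7]{Giusti}, applied to the even extension of $z$, gives $z\le C$ in $B_{1/2}^+$ uniformly in $h$. Since $e$ is arbitrary, the tangential gradient $\nabla'v$ is bounded in $B_{1/2}^+$.

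\smallskip
\emph{Step 2: Linear growth.}
We use the following compactness property. The last integral in \eqref{eq:weak} equals $-\int_{B_1^+}q(x')\partial_N\varphi\,dx$. After even reflection, the interior energy and H\"older estimates \cite[Theorem 8.24]{GT} therefore apply. So a locally bounded sequence of solutions of \eqref{eq:weak} with bounded data has a subsequence converging locally uniformly and weakly in $H^1_{\rm loc}$, with weak-$^\ast$ convergent fluxes. The limit solves the limiting equation. If \eqref{eq:graph} holds along the sequence, it holds in the limit.

Let $S(r)=\sup_{B_r^+}|v|$, and suppose that $S(r)/r$ is unbounded. Choose $r_j\to0$ with $S(r_j)/r_j\to\infty$ and $S(r)/r\le S(r_j)/r_j$ for $r_j\le r\le1$. The functions $v(r_jx)/S(r_j)$ are bounded by $\max(1,|x|)$. Their fluxes tend to zero, and so do their traces, by Step~1. A subsequence thus converges to a harmonic function in the half-space with zero Cauchy data, that is, to zero. This is impossible, because each of them has supremum norm $1$ on $B_1^+$. Hence $|v(x)|\le C|x|$.

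\smallskip
\emph{Step 3: A linear blow-up.}
Let $w$ be a limit of $v_r$ along a sequence $r\to0$. It solves \eqref{eq:weak}--\eqref{eq:graph} in the half-space with $\A=I$ and $f=0$, and $|w|\le C|x|$, $|\nabla'w|\le C$. Extend $w$ evenly. The continuous function $\delta_hw$ has nonpositive flux where it is positive, so $(\delta_hw)_+$ is subharmonic in $\R^N$. Letting $h\to0$, we see that $(\partial_ew)_+$ agrees almost everywhere with a bounded subharmonic function $s$.

Since $s$ is upper semicontinuous and its means over balls centered at $0$ are at least $s(0)$, we have $s(r\,\cdot)\to s(0)$ in $L^1_{\rm loc}$ as $r\to0$. Applying this to $\pm e_1,\dots,\pm e_{N-1}$ shows that $\nabla'w(r\,\cdot)$ tends to a constant vector $\xi$. Any limit of $w_r$ as $r\to0$ is harmonic in the half-space and has tangential gradient $\xi$, so it equals $\xi\cdot x'-cx_N$ for some $c$. Its flux is the constant $c$, and \eqref{eq:graph} forces $\xi=0$. A diagonal argument now gives $r_j\to0$ with
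\[
v_j:=v_{r_j}\to-cx_N\quad\text{uniformly on }B_3^+.
\]
We denote the data of $v_j$ by $\A_j$, $f_j$ and $q_j$.

\smallskip
\emph{Step 4: A barrier.}
At least one of $c>a$ and $c<b$ holds. Replacing $(v,f,q,a,b)$ by $(-v,-f,-q,-b,-a)$ if necessary, we assume $c>a$. Fix $c'\in(a,c)$ and $\varepsilon=(c-c')/N$. For $y\in B_1'$ consider the harmonic polynomial
\[
P_y(x)=-c'x_N+\varepsilon\bigl(|x'-y|^2-(N-1)x_N^2\bigr).
\]
On the hemisphere $|x-y|=1$, $x_N\ge0$, we have $P_y+cx_N=\varepsilon(1+Nx_N-Nx_N^2)\ge\varepsilon$.

Choose a smooth domain $G$ with $B_2^+\subset G\subset B_3^+$. Let $H$ solve $-\dv(\A_j\nabla H)=f_j$ in $G$, with $H=P_y$ on $\partial G$. By the $W^{2,p}$ estimate, $H-P_y\to0$ in $C^1(\overline G)$ as $j\to\infty$, uniformly in $y$. Hence, for one large $j$ and all $y$, we have $H>v_j$ on the hemisphere, while $H\ge0$ and $-\partial_NH>a$ on $B_2'$.

Let $\varphi=(v_j-H)_+$ in $y+B_1^+$, extended by zero. Where $\varphi>0$ on the flat boundary, $v_j>0$ and so $q_j=a$. Therefore
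\[
\int\A_j\nabla\varphi\cdot\nabla\varphi\,dx=\int_{B_2'}(q_j+\partial_NH)\varphi\,dx'\le0.
\]
Thus $\varphi=0$, and $v_j(y)\le H(y)=0$ for every $y\in B_1'$.
\end{proof}

Once one phase is excluded, we are left with a Signorini problem. We use the following case of a theorem of R\"uland and Shi \cite[Theorem 1]{RS}.

\begin{lem}\label{lem:RS}
Let a symmetric, uniformly elliptic matrix field $\A$ and a vector field $g$ belong to $C^{0,3/4}(B_1)$. Assume $\A(0)=I$, $g(0)=0$, and $\A_{iN}=0$ on $B_1'$ for $i<N$. Let $\mathcal K=\{\zeta\in H^1_0(B_1):\zeta\ge0\text{ on }B_1'\}$. If $w\in\mathcal K$ satisfies
\[
\int_{B_1}(\A\nabla w+g)\cdot\nabla(\zeta-w)\,dx\ge0\qquad\text{for all }\zeta\in\mathcal K,
\]
then $w\in C^{1,1/2}(\overline{B_{1/2}^+})$.
\end{lem}

\begin{thm}\label{thm:reg}
Let $k\ge1$, and let $\rho$ be a local maximizer of $\lambda_k$ in $\M$.
\begin{enumerate}
\item[(i)] The density $\rho$ belongs to $C^{0,1/2}(\partial\Omega)$ and is $C^\infty$ in the open set $\{\alpha<\rho<\beta\}$.
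\item[(ii)] The sets $\{\rho=\alpha\}$ and $\{\rho=\beta\}$ are at positive distance from each other.
\item[(iii)] If $\partial\Omega$ is connected, then $\rho$ is not bang--bang, and $\lambda_k$ does not attain its supremum over the bang--bang densities in $\M$.
\end{enumerate}
Assertion \emph{(i)} holds, more generally, whenever \eqref{eq:opt} holds for a vector $U$ of solutions of \eqref{eq:steklov} with $\lambda>0$.
\end{thm}

\begin{proof}
\emph{Step 1: Reduction to the scalar problem.}
Take $U$ as in \eqref{eq:opt}, and let $x_0\in\partial\Omega$. If $|U(x_0)|\ne1$, then $\rho$ is constant near $x_0$. Assume $|U(x_0)|=1$. Near $x_0$ write $U=e^v\omega$ with $|\omega|=1$. The functions $v$ and $\omega$ belong to every $W^{1,p}$, and they satisfy weakly
\begin{equation}\label{eq:polar}
\Delta v=|\nabla\omega|^2-|\nabla v|^2,\quad \dn v=\lambda\rho,\qquad
\Delta\omega=-2\nabla v\cdot\nabla\omega-|\nabla\omega|^2\omega,\quad\dn\omega=0.
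\end{equation}
To see this, test the equation for $U$ with $\varphi\,(\nabla\Phi)(U)$, where $\Phi(U)$ is $\log|U|$ or $U_j/|U|$.

Parametrize $\partial\Omega$ near $x_0$ by $X(x')$, with $X(0)=x_0$, $DX(0)$ an isometry, and $dS=dx'$. The last property is achieved by replacing $x_1$ with the integral of the Jacobian in $x_1$. In the coordinates $X(x')-x_N\mathbf n$, and after a rescaling, $v$ solves \eqref{eq:weak}--\eqref{eq:graph} with $q=\lambda\rho$, $a=\lambda\alpha$ and $b=\lambda\beta$.

\smallskip
\emph{Step 2: H\"older continuity.}
By Lemma~\ref{lem:sep} and another rescaling, $v$ has one sign on $B_1'$. If $v\ge0$ there, put $\tilde v=v+ax_N$ and $\tilde q=q-a$. Otherwise put $\tilde v=-v-bx_N$ and $\tilde q=b-q$. In both cases $\tilde v$ solves \eqref{eq:weak} with flux $\tilde q$ and a right-hand side in every $L^p$, and
\[
\tilde v\ge0,\qquad\tilde q\ge0,\qquad\tilde v\tilde q=0\qquad\text{on }B_1'.
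\]
Reflect evenly. The reflected matrix is Lipschitz, because $\A_{iN}=0$ on $B_1'$ for $i<N$. Let $w=\eta\tilde v$, where $\eta\ge0$ is a radial cutoff equal to $1$ on $B_{1/2}$. Then $-\dv(\A\nabla w)$ is the sum of the measure $2\eta\tilde q\,dx'$ and a function in $L^{4N}(B_1)$. Using the Newtonian potential, we write this function as $\dv g$ with $g\in C^{0,3/4}$ and $g(0)=0$. For $\zeta\in\mathcal K$,
\[
\int_{B_1}(\A\nabla w+g)\cdot\nabla(\zeta-w)\,dx=2\int_{B_1'}\eta\tilde q\zeta\,dx'\ge0.
\]
By Lemma~\ref{lem:RS}, $\lambda\rho=-\partial_Nv$ is of class $C^{0,1/2}$ near $x_0$.

\smallskip
\emph{Step 3: The remaining assertions.}
On the open set $\{\alpha<\rho<\beta\}$ we have $v=0$ and $\dn\omega=0$. With these boundary conditions, the equations in \eqref{eq:polar} give $v,\omega\in W^{2,p}$ locally up to the boundary. Repeated Schauder estimates then give smoothness. This proves (i), and (ii) follows.

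A continuous bang--bang density on a connected boundary is constant, which contradicts $\alpha<\bar\rho<\beta$. Finally, the bang--bang densities are weak-$^\ast$ dense in $\M$, so a maximizer among them would also solve \eqref{eq:max}.
\end{proof}

\section{The cell problem}\label{sec:cell}

This section constructs the profile that replaces Krein's interface. Let $\DD$ be the unit disk. For an interval $I$ with $|I|\le2\pi$, let
\[
S_I=\{re^{i\theta}:0<r<1,\ \theta\in I\}.
\]
Let $H_I$ be the space of functions in $H^1(S_I)$ that vanish on the two bounding radii, extended by zero to $\DD$. Put
\[
\mu(I,\rho)=\inf_{0\ne u\in H_I}\frac{D(u)}{\int_I\rho u^2\,d\theta}.
\]
If $\rho\not\equiv0$ on $I$, the infimum is attained. The minimizer is unique up to a factor, and can be taken positive in $S_I$ and on the open arc $I$. We define
\begin{equation}\label{eq:cell}
\Lambda=\Lambda(\alpha,\beta,\bar\rho)=\max_{\rho\in\M_0}\mu\bigl((0,\pi),\rho\bigr),\qquad
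\M_0=\Bigl\{\rho:\ \alpha\le\rho\le\beta,\ \int_0^\pi\rho\,d\theta=\pi\bar\rho\Bigr\}.
\end{equation}
The reciprocal $1/\mu$ is a supremum of weak-$^\ast$ continuous linear functionals of $\rho$. So the maximum is attained, and \eqref{eq:cell} is equivalent to a convex minimization problem.

\begin{prop}\label{prop:cell}
Problem \eqref{eq:cell} has a unique solution $\rho_*$. It satisfies $\rho_*(\pi-\theta)=\rho_*(\theta)$, and its $\pi$-periodic extension belongs to $C^{0,1/2}$. Moreover:
\begin{enumerate}
\item[(i)] There are $0<\theta_1<\theta_2\le\pi/2$ such that $\rho_*=\beta$ on $[0,\theta_1]$, $\rho_*$ is analytic and strictly decreasing on $(\theta_1,\theta_2)$, and $\rho_*=\alpha$ on $(\theta_2,\pi/2]$.
\item[(ii)] There is $c>0$ such that $\beta-\rho_*(\theta_1+s)\ge c\sqrt s$ for small $s>0$.
\item[(iii)] There is $\alpha_c=\alpha_c(\beta,\bar\rho)\in(0,\bar\rho)$ such that $\theta_2<\pi/2$ if and only if $\alpha>\alpha_c$. For $\alpha\le\alpha_c$, the profile does not depend on $\alpha$, has minimum $\alpha_c$, and is strictly convex on $(\theta_1,\pi-\theta_1)$.
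\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: Uniqueness and continuity.}
Let $\rho_*$ be a solution and $\phi>0$ its eigenfunction. Since the eigenvalue is simple, the argument in Step~1 of Lemma~\ref{lem:opt} gives
\begin{equation}\label{eq:saddle}
\int_0^\pi\sigma\phi^2\,d\theta\ge\int_0^\pi\rho_*\phi^2\,d\theta\qquad\text{for all }\sigma\in\M_0.
\end{equation}
The threshold in the bathtub principle is positive, because $\phi>0$ and $\rho_*\not\equiv\alpha$. We normalize $\phi$ so that
\begin{equation}\label{eq:cellopt}
\rho_*=\beta\ \text{ on }\{\phi<1\},\qquad\rho_*=\alpha\ \text{ on }\{\phi>1\}.
\end{equation}
If $\sigma$ is another solution, \eqref{eq:saddle} shows that $\phi$ also minimizes the quotient for $\sigma$. Hence $\Lambda\sigma\phi=\partial_r\phi=\Lambda\rho_*\phi$, and $\sigma=\rho_*$. Uniqueness implies the symmetry.

Extend $\phi$ oddly to $\DD$ and $\rho_*$ evenly to the circle. The extended pair solves \eqref{eq:steklov} and satisfies \eqref{eq:opt}. Theorem~\ref{thm:reg} gives $\rho_*\in C^{0,1/2}$, and hence $\phi\in C^1(\overline\DD)$.

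\smallskip
\emph{Step 2: Proof of} (i).
Let $\phi^\sharp\in H_{(0,\pi)}$ be obtained by rearranging $\phi$, on each upper half-circle, symmetrically decreasing about $\theta=\pi/2$. The number $\min_{\sigma\in\M_0}\int\sigma\phi^2$ depends only on the distribution of the trace. The P\'olya--Szeg\H o inequality and \eqref{eq:saddle} therefore give, on the upper half-disk,
\[
D(\phi^\sharp)\le D(\phi)=\Lambda\min_{\sigma\in\M_0}\int_0^\pi\sigma(\phi^\sharp)^2\,d\theta\le\Lambda\int_0^\pi\rho_*(\phi^\sharp)^2\,d\theta.
\]
Thus $\phi^\sharp=\phi$, and the trace of $\phi$ is nondecreasing on $[0,\pi/2]$. Since $\phi(0)=0$ and $\rho_*\not\equiv\beta$, the set $\{\phi=1\}\cap[0,\pi/2]$ is an interval $[\theta_1,\theta_2]$ with $\theta_1>0$. It is not a single point, for otherwise $\rho_*$ would be continuous and bang--bang.

The function $g=\partial_\theta\phi\not\equiv0$ is harmonic, nonnegative on the right half-circle, and zero on the vertical diameter. So $g>0$ in the right half-disk. Across the arc $(\theta_1,\theta_2)$, where it equals $1$, the function $\phi$ extends harmonically. On that arc $\Lambda\rho_*=\partial_r\phi$ and $g=0$, and Hopf's lemma gives $\Lambda\rho_*'=\partial_rg<0$.

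\smallskip
\emph{Step 3: Proof of} (ii).
On the arc $(0,\theta_1)$ the function $g$ is smooth up to the boundary and $\partial_rg=\Lambda\beta g$. By Hopf's lemma, $g>0$ there. Introduce local polar coordinates by
\[
\theta-\theta_1-i\log r=se^{i\vartheta},\qquad0\le\vartheta\le\pi.
\]
The harmonic function $h=\sqrt s\sin(\vartheta/2)$ vanishes for $\vartheta=0$ and has zero normal derivative for $\vartheta=\pi$. Fix a small $\delta>0$. On the half-circle $s=\delta$, the function $g$ is positive except at $\vartheta=0$, where it has a simple zero. So $g\ge c_0h$ there for some $c_0>0$.

A negative minimum of $g-c_0h$ over $\{s\le\delta\}$ could only lie on the segment $\vartheta=\pi$, $0<s<\delta$. Hopf's lemma excludes this, since $\partial_r(g-c_0h)\ge0$ on that segment. Thus $g\ge c_0h$. Comparing normal derivatives on $\vartheta=0$ gives $-\Lambda\rho_*'(\theta_1+s)\ge c_0/(2\sqrt s)$, and (ii) follows by integration.

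\smallskip
\emph{Step 4: Proof of} (iii).
Let $\rho_0$ be the profile for $\alpha=0$, and put $\alpha_c=\min\rho_0=\rho_0(\pi/2)<\bar\rho$. Its eigenfunction is largest at $\theta=\pi/2$, so $\alpha_c>0$ by Hopf's lemma. In particular $\theta_2=\pi/2$ for $\rho_0$. If $\alpha\le\alpha_c$, then $\rho_0$ is admissible and $\rho_*=\rho_0$.

Conversely, suppose that $\theta_2=\pi/2$ for some $\alpha$. Then $\phi\le1$, so $(\sigma-\rho_*)(\phi^2-1)\ge0$ for every $\sigma\le\beta$. Hence \eqref{eq:saddle} holds in the larger class with lower bound $0$, and $\rho_*$ is optimal in that class. Thus $\rho_*=\rho_0$ and $\alpha\le\alpha_c$. In this case convexity follows, as in \cite[Corollary 4.4]{Sun}, from
\[
\Lambda\rho_*(\theta)=\frac1{4\pi}\int_0^{2\pi}\frac{1-\phi(t)}{\sin^2((\theta-t)/2)}\,dt,\qquad\theta_1<\theta<\pi-\theta_1.\qedhere
\]
\end{proof}

From now on $\rho_*$ is extended $\pi$-periodically, and $\phi$ is the odd extension of the eigenfunction normalized by \eqref{eq:cellopt}. The constant density gives $\mu=1/\bar\rho$ and is not optimal, so $\bar\rho\Lambda>1$. We also need to know that $\Lambda$ is the first positive eigenvalue of a cell with free sides. This is where the restriction on $\beta$ enters. The proof is given in Appendix~A.

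\begin{lem}\label{lem:neumann}
Assume $\beta\le2\bar\rho$, and let $J=(-\pi/2,\pi/2)$. Then $\bar\rho\Lambda<3/2$, and
\[
\int_{S_J}|\nabla u|^2\,dx\ge\Lambda\int_J\rho_*u^2\,d\theta\qquad\text{for all }u\in H^1(S_J)\text{ with }\int_J\rho_*u\,d\theta=0.
\]
Equality holds only for multiples of $\phi$.
\end{lem}

\section{Maximization problem \eqref{eq:max} on the disk and on planar domains}\label{sec:disk}

We first transplant the optimal cell to an arbitrary arc $I=(s,t)$. Put
\[
\rho_I(\theta)=\rho_*\Bigl(\frac{\pi(\theta-s)}{|I|}\Bigr),\qquad
\phi_I(r,\theta)=\phi\Bigl(r^{\pi/|I|},\frac{\pi(\theta-s)}{|I|}\Bigr),\qquad\theta\in I.
\]
Then $\phi_I\in H_I$, and by conformal invariance $E_0:=D(\phi_I)$ does not depend on $I$. If $\alpha\le\rho\le\beta$, then \eqref{eq:cellopt} gives $(\rho-\rho_I)(\phi_I^2-1)\ge0$ on $I$. We also have $\int_I\rho_I\phi_I^2=|I|E_0/(\pi\Lambda)$ and $\int_I\rho_I=|I|\bar\rho$. Hence
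\begin{equation}\label{eq:additive}
\int_I\rho\phi_I^2\,d\theta\ge\int_I\Bigl(\frac{E_0}{\pi\Lambda}+\rho-\bar\rho\Bigr)d\theta.
\end{equation}
The right-hand side is additive in $I$, which will allow us to divide the circle into equally good arcs.

\begin{thm}\label{thm:disk}
Let $\Omega=\DD$, and let $k\ge2$ be even.
\begin{enumerate}
\item[(i)] Every $\rho\in\M$ satisfies
\[
\lambda_k(\rho)\le\frac k2\,\Lambda,
\]
and equality is possible only if $\rho$ is a rotation of $\rho_*(k\theta/2)$.
\item[(ii)] If $\beta\le2\bar\rho$, then $\rho_*(k\theta/2)$ attains this bound. It is thus the unique solution of \eqref{eq:max} up to rotation. Its $k$th eigenvalue is simple.
\end{enumerate}
\end{thm}

A partition into $k$ sectors supplies only $k$ test functions, one fewer than \eqref{eq:minmax} requires. We recover the missing dimension by moving the partition around the circle. The sign change used for this is the one that forces periodic Chebyshev systems to have odd dimension \cite{KS}.

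\begin{proof}
Put $L=k\Lambda/2$ and $Q(u)=D(u)-L\int\rho u^2\,d\theta$.

\smallskip
\emph{Step 1: Good arcs.}
For $\theta\in\R$ define
\begin{equation}\label{eq:R}
R(\theta)=\frac L{E_0}\int_0^\theta\Bigl(\frac{E_0}{\pi\Lambda}+\rho-\bar\rho\Bigr)dt.
\end{equation}
Then $R(\theta+2\pi)=R(\theta)+k$, and \eqref{eq:additive} gives
\begin{equation}\label{eq:good}
Q(\phi_{(s,t)})\le E_0\bigl(1-R(t)+R(s)\bigr).
\end{equation}
The function $R$ need not be monotone, so we set $\widehat R(\theta)=\max_{s\le\theta}R(s)$. It is continuous and nondecreasing, and $\widehat R(\theta+2\pi)=\widehat R(\theta)+k$.

Call $I=(s,t)$ \emph{good} if $\widehat R(t)-\widehat R(s)=1$. In that case the maximum defining $\widehat R(t)$ is attained at some $t'\in(s,t]$, and $R(t')-R(s)\ge1$. So a good arc $I$ contains an arc $I'$ with $Q(\phi_{I'})\le0$, and in particular $\mu(I,\rho)\le L$. Let $\psi_I\in H_I$ be the positive minimizer with $D(\psi_I)=1$. Then $Q(\psi_I)\le0$.

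\smallskip
\emph{Step 2: The good partitions form a connected set.}
Let $\mathcal P$ be the set of $\mathbf t=(t_1,\dots,t_k)\in\R^k$ such that all the arcs $I_j=(t_j,t_{j+1})$ are good, where $t_{k+1}=t_1+2\pi$. The map $\mathbf t\mapsto\widehat R(t_1)$ from $\mathcal P$ to $\R$ is continuous and proper. Its fiber over $y$ is
\[
\widehat R^{-1}(y)\times\widehat R^{-1}(y+1)\times\dots\times\widehat R^{-1}(y+k-1),
\]
a nonempty product of compact intervals. A splitting of $\mathcal P$ into two disjoint nonempty closed sets would therefore induce such a splitting of $\R$. Hence $\mathcal P$ is connected.

\smallskip
\emph{Step 3: The inequality.}
Let $u_0,\dots,u_{k-1}$ be the first $k$ eigenfunctions for $\rho$, and define
\[
\mathcal D(\mathbf t)=\det\Bigl(\int_{I_j}\rho\,u_{i-1}\,\psi_{I_j}\,d\theta\Bigr)_{i,j=1}^k.
\]
This function is continuous on $\mathcal P$. Indeed, when $I_j$ is rescaled to $(0,\pi)$, the rescaled density is bounded and depends continuously on $\mathbf t$ in $L^1$. By compactness of the trace and uniqueness of the minimizer, the rescaled $\psi_{I_j}$ depends continuously on $\mathbf t$ in $L^2(0,\pi)$.

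The shift $\mathbf t\mapsto(t_2,\dots,t_k,t_1+2\pi)$ preserves $\mathcal P$ and permutes the columns cyclically. Since $k$ is even, it reverses the sign of $\mathcal D$. By Step~2, $\mathcal D$ vanishes at some point of $\mathcal P$. For that partition, some $u=\sum_jc_j\psi_{I_j}\ne0$ is $\rho$-orthogonal to $u_0,\dots,u_{k-1}$. The sectors are disjoint, so $Q(u)=\sum_jc_j^2Q(\psi_{I_j})\le0$. Thus $\lambda_k(\rho)\le L$.

\smallskip
\emph{Step 4: The case of equality.}
If $\lambda_k(\rho)=L$, then $Q(u)=0$ and $u$ is an eigenfunction. In particular $u$ is harmonic in $\DD$, so no $c_j$ vanishes, and $\mu(I_j,\rho)=L$ for all $j$. The zero set of $u$ in $\DD$ is exactly the union of the $k$ radii. By Schwarz reflection, it is symmetric about each of them. Hence $|I_j|=2\pi/k$ for all $j$.

The function $\phi_{I_j'}$ from Step~1 is now a minimizer for $\mu(I_j,\rho)$. It must be positive in $S_{I_j}$, so $I_j'=I_j$. Its boundary condition reads
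\[
L\rho\,\phi_{I_j}=\partial_r\phi_{I_j}=\frac k2\,\Lambda\,\rho_{I_j}\phi_{I_j}\quad\text{on }I_j.
\]
Therefore $\rho(\theta)=\rho_*(k(\theta-t_1)/2)$, which proves (i).

\smallskip
\emph{Step 5: Attainment and simplicity.}
Let $\beta\le2\bar\rho$ and $\rho=\rho_*(k\theta/2)$. Let $J_j$ be the arc of length $2\pi/k$ centered at $2\pi j/k$. Transplanting Lemma~\ref{lem:neumann} to each $S_{J_j}$, we obtain
\begin{equation}\label{eq:bracket}
Q(u)\ge0\qquad\text{whenever }\int_{J_j}\rho u\,d\theta=0\text{ for }j=1,\dots,k.
\end{equation}
Thus $\lambda_k(\rho)\ge L$. This step does not use the parity of $k$.

A harmonic function giving equality in \eqref{eq:bracket} is determined up to a factor on $S_{J_1}$, and hence on $\DD$. If $\lambda_{k+1}=L$, the span of $u_0,\dots,u_{k+1}$ would contain two independent such functions. So $\lambda_{k+1}>L$. Finally, $\rho_*$ and $\phi^2$ are nonconstant and oppositely monotone on $(0,\pi/2)$, and Chebyshev's inequality gives
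\[
\int_0^\pi\rho_*(\theta-\pi/2)\phi^2\,d\theta>\bar\rho\int_0^\pi\phi^2\,d\theta>\int_0^\pi\rho_*\phi^2\,d\theta.
\]
This says that $Q(\phi_{J_j})<0$ for each $j$. Hence $\lambda_{k-1}<L$.
\end{proof}

\begin{rem}[Consequences]
By Proposition~\ref{prop:cell}(ii), the maximizers in Theorem~\ref{thm:disk}(ii) belong to no class $C^{0,s}$ with $s>1/2$. So Theorem~\ref{thm:reg}(i) is sharp. For $\alpha>\alpha_c$ they consist of $k$ heavy arcs and $k$ light arcs, separated by $2k$ monotone transition layers. For $\alpha\le\alpha_c$, and in particular for $\alpha=0$, they have the form predicted in \cite{KOTV}. The theorem also covers the parameters $(\alpha,\beta,\gamma)=(0.5,1.5,2\pi)$ of \cite[Section 6]{KM}.
\end{rem}

The same cell governs the high eigenvalues of every planar domain, for both parities of $k$.

\begin{cor}\label{cor:weyl}
Let $\Omega\subset\R^2$ be a smooth bounded domain, not necessarily simply connected. If $\alpha>0$ and $\beta\le2\bar\rho$, then
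\[
\max_{\rho\in\M}\lambda_k(\rho)=\bar\rho\Lambda\cdot\frac{\pi k}{\gamma}+O(1)\quad\text{as }k\to\infty,\qquad\text{where }1<\bar\rho\Lambda<\frac32.
\]
\end{cor}

By contrast, Weyl's law gives $\lambda_k(\rho)\sim\pi k/\gamma$ for each fixed smooth $\rho\in\M$.

\begin{proof}
Let the components of $\partial\Omega$ have lengths $\ell_1,\dots,\ell_n$. Identify them, by arc length, with the boundaries of $n$ disjoint disks. The two Dirichlet-to-Neumann maps are pseudodifferential operators of order one with the same principal symbol \cite{CGGS}, so their difference is bounded on $L^2$. Since $\rho\ge\alpha$, the weighted eigenvalues differ by at most $C/\alpha$, uniformly in $k$ and $\rho$. It suffices to treat the union of disks, on which \eqref{eq:additive} holds with arc length in place of $\theta$.

Let $\rho\in\M$ and $L=\pi\Lambda(k+n)/|\partial\Omega|$. Define $R$ on each circle by \eqref{eq:R}, and let $R_i$ be its increment over the $i$th circle. Then $\sum_iR_i=k+n$. The first points at which $R$ reaches $1,2,\dots$ cut out more than $R_i-1$ disjoint arcs with increment $1$. In total we get at least $k+1$ such arcs, and \eqref{eq:good} gives $\lambda_k(\rho)\le L$.

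Conversely, for large $k$ place $k_i=\lfloor k\ell_i/|\partial\Omega|\rfloor$ equal periods of $\rho_*$ on the $i$th circle. This density belongs to $\M$. Since $\sum_ik_i\le k$, the argument for \eqref{eq:bracket} gives
\[
\lambda_k\ge\min_i\frac{\pi\Lambda k_i}{\ell_i}\ge\frac{\pi\Lambda k}{|\partial\Omega|}-C.\qedhere
\]
\end{proof}

Next we show that Theorem~\ref{thm:disk}(ii) fails without a restriction on $\beta$. The proof depends on the positivity of $\alpha$.

\begin{thm}\label{thm:break}
Let $\Omega=\DD$, $k\ge2$ and $0<\alpha\le\bar\rho/k$. If $\beta$ is sufficiently large, then no solution of \eqref{eq:max} is $2\pi/k$-periodic.
\end{thm}

\begin{proof}
By scaling, let $\bar\rho=1$. For $a\in\DD$ put $m_a(z)=(z-a)/(1-\bar az)$. On the circle, $|m_a'|$ is the Poisson kernel and has mean $1$.

\smallskip
\emph{Step 1: The value $k$ can be approached.}
We adapt the degeneration of \cite{GP} so as to respect the lower bound. Let $a_0=0$ and $a_j=se^{2\pi ij/k}$ for $1\le j<k$, where $s\uparrow1$. The density $\rho^s=\frac1k\sum_{j}|m_{a_j}'|$ has mean $1$ and is at least $1/k\ge\alpha$.

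Let $\mathcal H$ be the Hilbert space of harmonic functions modulo constants, with norm $D^{1/2}$. The operator $V_au=u\circ m_a^{-1}$ is unitary on $\mathcal H$. The operator $T:\mathcal H\to L^2(\partial\DD)$, $Tu=u-u(0)$, is compact and has norm $1$. Put $T_j=TV_{a_j}$, so that
\[
\|T_ju\|^2=\int|m_{a_j}'|\,(u-u(a_j))^2\,d\theta.
\]
For $i\ne j$, the unitary $V_{a_i}V_{a_j}^*$ is composition with an automorphism that sends $0$ to $m_{a_j}(a_i)$, and $|m_{a_j}(a_i)|\to1$. The derivative of this automorphism tends to zero locally uniformly, so these unitaries tend weakly to zero. As $T$ is compact, $\|T_iT_j^*\|\to0$. The block matrix $(T_iT_j^*)$ thus has norm $1+o(1)$, which means that $\sum_j\|T_ju\|^2\le(1+o(1))D(u)$. Imposing the $k$ conditions $u(a_j)=0$, we get $\lambda_k(\rho^s)\ge k-o(1)$. Hence
\[
\liminf_{\beta\to\infty}\ \max_{\rho\in\M}\lambda_k(\rho)\ge k.
\]

\smallskip
\emph{Step 2: Periodic densities cannot degenerate.}
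If the theorem fails, there are $2\pi/k$-periodic densities $\rho_n\ge\alpha$ of mean $1$ with $\liminf\lambda_k(\rho_n)\ge k$. By Hersch's centering lemma \cite{Hersch}, there is $b_n\in\DD$ such that $F_n(z)=m_{b_n}(z^k)$ satisfies $\int\rho_nF_n\,d\theta=0$. Let $\nu_n$ be the image of $\rho_n\,d\theta$ under $F_n$. Along a subsequence, $b_n\to b\in\overline\DD$, and $\nu_n$ converges weakly to a measure $\nu$ with mass $2\pi$ and barycenter $0$.

Let $h$ be a nonconstant real harmonic polynomial, and let $c_n$ be its $\nu_n$-mean. By periodicity, the $k+1$ functions $1,z,\dots,z^{k-1}$ and $h\circ F_n-c_n$ are mutually orthogonal for both forms in \eqref{eq:minmax}, extended to complex functions. Their Rayleigh quotients are $0,1,\dots,k-1$ and $kD(h)/\int(h-c_n)^2d\nu_n$. The largest of them is at least $\lambda_k(\rho_n)$, so in the limit
\[
\min_{c\in\R}\int(h-c)^2\,d\nu\le D(h).
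\]
Summed over the coordinate functions $h=x_1,x_2$, both sides equal $2\pi$. So $x_1$ and $x_2$ lie in the kernel of the difference, which is a nonnegative quadratic form. This gives $x_i\,d\nu=x_i\,d\theta$ for $i=1,2$, and hence $d\nu=d\theta$.

If $|b|=1$, then $F_n\to-b$ almost everywhere on the circle, and $\nu$ has an atom of mass at least $2\pi\alpha$. Therefore $|b|<1$, and $F_n\to F=m_b(z^k)$ uniformly. Any weak limit of $\rho_n\,d\theta$ is periodic and has image $d\theta$ under $F$. Thus $\rho_n\,d\theta$ converges weakly to $\frac1k|F'|\,d\theta$.

\smallskip
\emph{Step 3: The limit has too many small eigenvalues.}
We use a known index count; see the proof of \cite[Theorem 4.6]{Sun}. Let $G_j$ be the product of the first $j$ Blaschke factors of $F$, and put $Q_j(u)=D(u)-\int|G_j'|u^2\,d\theta$. The form $Q_1$ is negative on constants. The real and imaginary parts of $G_j$ lie in the kernel of $Q_j$, and $|G_{j+1}'|>|G_j'|$ on the circle. By induction, $Q_k$ is negative definite on a space of smooth harmonic functions of dimension $2k-1\ge k+1$. Using this space in \eqref{eq:minmax} gives $\limsup\lambda_k(\rho_n)<k$, a contradiction.
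\end{proof}

\section{Conclusion}\label{sec:conc}

Krein's optimal strings have sharp interfaces and a periodic cell structure. For maximizers of Steklov eigenvalues, the first feature is lost on every smooth domain: the optimal density is continuous, and on a connected boundary it always mixes the two materials. The second feature survives on the disk for all even $k$ when $\beta\le2\bar\rho$, where the nonconvex problem \eqref{eq:max} reduces to the single convex problem \eqref{eq:cell}. It is lost at high contrast when $0<\alpha\le\bar\rho/k$.

Several questions remain open. For odd $k\ge3$ and $\beta\le2\bar\rho$, our results on the disk give only
\[
\frac k2\,\Lambda\le\max_{\rho\in\M}\lambda_k(\rho)\le\frac{k+1}2\,\Lambda,
\]
and they do not identify the maximizer. We do not claim that the constant $2$ in the condition on $\beta$ is optimal. Our regularity proof also uses the smoothness of $\partial\Omega$, so it does not cover the general Lipschitz domains allowed in \cite{KM}.

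\section*{Appendix A: Proof of Lemma~\ref{lem:neumann}}

\begin{proof}
By scaling we take $\bar\rho=1$, so that $0\le\rho_*\le2$.

\medskip\noindent
\emph{Step 1: $\Lambda<3/2$.}
On $(0,\pi)$ let $\chi(\theta)=\min\{1,8\theta/\pi,8(\pi-\theta)/\pi\}$. Its sine coefficients vanish for even $n$ and equal $32\sin(n\pi/8)/(\pi n)^2$ for odd $n$. So its harmonic extension in $H_{(0,\pi)}$ has energy $512\,\Sigma/\pi^3$, where
\[
\Sigma=\sum_{n\text{ odd}}\frac{\sin^2(n\pi/8)}{n^3}\le0.1465+0.0317+0.0069+0.0005+0.0003+\frac12\int_{10}^\infty\frac{dx}{x^3}<0.19.
\]
Moreover,
\[
\int_0^\pi\rho_*\chi^2\,d\theta\ge\pi-2\int_0^\pi(1-\chi^2)\,d\theta=\frac{2\pi}3.
\]
Hence $\Lambda\le768\,\Sigma/\pi^4<145.92/97.4<3/2$.

\medskip\noindent
\emph{Step 2: An integral inequality.}
The function $\sigma(x)=\rho_*(x/2)$ is nonincreasing on $(0,\pi)$, takes values in $[0,2]$, and has mean $1$. Put
\[
\langle f,g\rangle=\frac2\pi\int_0^\pi fg\,dx,\qquad p(x)=\cos x-\frac12,\qquad W=\frac1{8/3-\sigma}.
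\]
We claim that
\begin{equation}\label{eq:W}
\langle Wp,p\rangle\le\frac{15}{16}.
\end{equation}
Let $\kappa=1/4$ on $(0,2\pi/3)$ and $\kappa=7/4$ on $(2\pi/3,\pi)$. Then
\[
\int_0^sp^2\,dx=\frac{3s}4+\frac{\sin2s}4-\sin s\le\int_0^s\kappa\,dx\qquad\text{for }0\le s\le\pi.
\]
On $[0,\pi/2]$ this holds because $p^2\le1/4$. On $[\pi/2,\pi]$ the left side is convex, so it suffices to check $s=2\pi/3$ and $s=\pi$. At the first point $\pi/2-5\sqrt3/8<\pi/6$, and at the second both sides equal $3\pi/4$. Since $W$ is positive and nonincreasing, it follows that
\[
\langle Wp,p\rangle\le\langle W,\kappa\rangle=\tfrac13W_1+\tfrac76W_2.
\]
Here the subscripts $1$ and $2$ denote means over $(0,2\pi/3)$ and $(2\pi/3,\pi)$.

Let $W_0=W(2\pi/3)$. On the first interval,
\[
W=\tfrac32-\tfrac32(2-\sigma)W\le\tfrac32-\tfrac32(2-\sigma)W_0,
\]
and on the second,
\[
W=\tfrac38+\tfrac38\sigma W\le\tfrac38+\tfrac38\sigma W_0.
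\]
Using $2\sigma_1+\sigma_2=3$ and $\sigma_2\le1$, we obtain
\[
\tfrac13W_1+\tfrac76W_2\le\frac{15}{16}+W_0\Bigl(\frac{7\sigma_2}{16}-\frac{2-\sigma_1}2\Bigr)=\frac{15}{16}+W_0\,\frac{3\sigma_2-4}{16}\le\frac{15}{16}.
\]
This proves \eqref{eq:W}.

\medskip\noindent
\emph{Step 3: The quarter-disk with free sides.}
Let $u\in H^1(S_{(0,\pi/2)})$ have trace $f(2\theta)$ on the arc, where $f(x)=\sum_{n\ge0}a_n\cos nx$. Its energy is at least $\frac\pi2\sum_nna_n^2$. Impose the single linear condition $a_0=-a_1/4$. Then $\langle f,p\rangle=a_1-a_0=5a_1/4$. The Cauchy--Schwarz inequality and \eqref{eq:W} give
\[
a_1^2+4a_0^2=\tfrac45\langle f,p\rangle^2\le\tfrac34\bigl\langle(\tfrac83-\sigma)f,f\bigr\rangle=2\langle f,f\rangle-\tfrac34\langle\sigma f,f\rangle.
\]
Since $\langle f,f\rangle=2a_0^2+\sum_{n\ge1}a_n^2$, we conclude that
\[
\frac\pi2\sum_nna_n^2\ge\frac\pi2\bigl(2\langle f,f\rangle-a_1^2-4a_0^2\bigr)\ge\frac{3\pi}8\langle\sigma f,f\rangle=\frac32\int_0^{\pi/2}\rho_*u^2\,d\theta.
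\]
So the first positive eigenvalue on the quarter-disk, with weight $\rho_*$ on the arc and Neumann conditions on both radii, is at least $3/2$.

\medskip\noindent
\emph{Step 4: Conclusion.}
Let $u\in H^1(S_J)$ have weighted mean zero, and split it into its even and odd parts in $\theta$. They are orthogonal for both forms. The even part has weighted mean zero on $(0,\pi/2)$. If it is nonzero, its quotient is at least $3/2>\Lambda$, by Steps 1 and 3. The odd part, restricted to $S_{(0,\pi/2)}$ and reflected evenly across $\theta=\pi/2$, belongs to $H_{(0,\pi)}$. Its quotient is therefore at least $\Lambda$, with equality only for multiples of $\phi$.
\end{proof}

\end{document}
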